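# ZERO-VARIANCE IMPLICIT REWARDS BEYOND REVERSE KL VIA REGULARIZER SPARSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In token-level preference optimization, the implicit reward of an $f$-divergence other than reverse KL depends on the whole next-token distribution. Recent work reduces the variance of estimating it and conjectures that no non-separable regularizer avoids the problem. We refute this conjecture and quantify what non-separability buys. We construct strictly convex regularizers whose implicit reward is computed exactly from the probabilities of the logged token and $d$ other tokens, and whose optimal policy approximates that of a prescribed $f$-divergence. Our guarantees concern population minimizers in deterministic token MDPs, with returns in a bounded range $[0,B]$ and a smooth $f$ whose curvature is within constant factors of that of reverse KL.

For a near-uniform reference policy, the KL divergence from the learned response distribution to the target is $O(B^4/(d+1))$, independently of vocabulary size and response length. For a uniform reference on at least $288(d+1)$ tokens, and when $f''(1)+f'''(1)\ne0$, we prove a matching lower bound. It holds for every continuous deterministic per-token score that vanishes at the reference and reads at most $d$ extra probabilities. We also obtain error $O(B^4d^{1-\nu})$ for power-law references with exponent $\nu>1$, and expected error $O(B^2/d)$ for arbitrary references with a randomly drawn regularizer.

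## 1 INTRODUCTION

How much of the next-token distribution must a preference loss read in order to move beyond reverse KL? Direct Preference Optimization (DPO) reads only the probabilities of the logged tokens (Rafailov et al., 2023). Other $f$-divergences are equally cheap when a response is a single action (Wang et al., 2024). When they are applied at every token, however, their implicit reward acquires an *inner term*, an average over the vocabulary at each state.

Anonymous (2027) proves that reverse KL is the only separable regularizer whose inner term is constant. For other $f$-divergences, that paper gives a *canonical correction*, whose single-sample estimate of the inner term has variance of fourth order in the distance to the reference. It asks whether any non-separable regularizer has a tractable unbiased inner term, and its Appendix B.6 conjectures that none has a constant one. It does not bound the distance between the learned policy and the intended one.

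We approximate the regularizer and then compute its implicit reward exactly. We cover the vocabulary with small overlapping blocks, apply the $f$-divergence inside each block, and apply reverse KL across blocks. The result has a constant inner term, and a token interacts only with tokens that share a block with it. If the blocks form an expander, the optimal policy is close to that of the $f$-divergence at every response length.

Our contributions, under the assumptions of Sec. 2, are the following.

1. **Permissible regularizers beyond reverse KL.** The conjecture fails with one extra lookup per token. With $d$ lookups and a near-uniform reference, a sparsified regularizer recovers the target policy to KL error $O(B^4/(d+1))$, where $B$ is the range of returns (Sec. 3.1–3.2).
2. **A matching lower bound.** For a uniform reference on a large vocabulary and $f''(1)+f'''(1)\neq0$, no deterministic per-token score does better. This allows adaptive lookups and scores that come from no regularizer. The case $d=0$ includes the canonical correction (Sec. 3.3).
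3. **Non-uniform references.** We give bounds free of vocabulary size and horizon for power laws with exponent above one and, in expectation over a random regularizer, for all references (Sec. 3.2 and Sec. 4).

Table 1: KL error with $d$ extra lookups per token, returns in $[0,B]$, $B\le B_0$, and horizon $H$. Constants depend on $f$, $B_0$, and the shape parameters in Corollary 1.

| Reference | Upper bound | Lower bound |
|---|---|---|
| Uniform | $O(B^4/(d+1))$ | $\Omega(B^4/(d+1))$, under the conditions of Theorem 2 |
| Power law, exponent $\nu>1$ | $O(B^4d^{1-\nu})$ | not determined |
| Arbitrary | $O(HB^2/d)$, or $O(B^2/d)$ in expectation | not determined |

The cost we count is the number of probabilities read. If both full distributions are available, the inner term can simply be summed. The paper is theoretical and reports no experiments.

## 2 NOTATION AND BACKGROUND

**Notation.** The vocabulary $\mathcal A$ has $n$ tokens. States are prefixes, transitions append a token, responses have length $H$, and there is no discounting. The reference $\pi_{\rm ref}$ has full support. At a fixed state we write $p=\pi_{\rm ref}(\cdot|s)$ and $u_a=\pi_a/p_a$, and $\|\cdot\|$ is the norm of $L^2(p)$. For two policies, $\mathrm{KL}(\pi\|\pi')$ compares their distributions over complete responses.

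We divide rewards by the regularization weight $\beta$ and assume that the return is a function $r:\mathcal A^H\to[0,B]$, where $0<B\le B_0$ and $B_0$ is an arbitrary fixed number. The letters $c,C$ denote positive constants that depend only on $f$ and $B_0$. The dependence on $B_0$ may be exponential.

**Generators.** Let $D_f(\pi)=\sum_ap_af(u_a)$ with $f\in C^3(0,\infty)$, normalized by $f(1)=f'(1)=0$. Set $\kappa=f''(1)$ and $f_{\rm KL}(u)=u\log u-u+1$. We assume
$$0<m\le uf''(u)\le M<\infty\qquad\text{for all }u>0.\tag{1}$$

Any $C^3$ generator with $f''>0$ can be made to satisfy Eq. 1 by changing it outside a prescribed interval $[1/R,R]$: extend $uf''(u)$ between positive bounds and integrate twice. By Lemma 1, the change preserves every optimal policy whose ratios lie in that interval. In this sense our results cover forward KL, the $\alpha$-divergences, Jensen–Shannon, Pearson $\chi^2$, and squared Hellinger. With the scaling of Anonymous (2027), their values of $f''(1)+f'''(1)$ are $-1$, $\alpha-1$, $-\frac18$, $2$, and $-\frac14$.

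**Regularized objective.** A regularizer $\Omega:\Delta(\mathcal A)\to[0,\infty]$ is *regular* if it is lower semicontinuous, is finite and $C^1$ in the relative interior, vanishes at $p$, and $\Omega-m\,\mathrm{KL}(\cdot\|p)$ is convex. By Eq. 1, $D_f$ is regular. Given one regularizer per state, the objective is
$$\mathcal J_\Omega(\pi)=\mathbb E_\pi\Big[r-\sum_{t=1}^H\Omega(\pi(\cdot|s_t))\Big].$$
We write $\hat\pi$ for its maximizer. The *target* $\pi^*$ maximizes $\mathcal J_f$, the objective with $\Omega=D_f$.

**Per-token preference losses.** A *score* at a state is a continuous map $\pi\mapsto(S_a(\pi))_{a\in\mathcal A}$ on full-support distributions with $S(p)=0$. Scores may differ between states. A policy *fits* $r$ if
$$\sum_{t=1}^HS_{a_t}(\pi(\cdot|s_t))-r(a_1,\dots,a_H)\quad\text{is the same for all responses.}$$

The associated DPO loss is the logistic loss on differences of summed scores. Suppose preferences follow the Bradley–Terry model for $r$ and every pair is logged with positive probability. If some policy fits $r$, then the fitting policies are exactly the population minimizers, because they alone predict every preference probability correctly. DPO has the score $\log u_a$. The per-token canonical loss has the score $f^{\rm can}(u_a)/u_a$, where $f^{\rm can}(u)=f(u)+\kappa(u-1)$.

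## 3 SPARSIFICATION FOR OFF-POLICY PREFERENCE OPTIMIZATION

Sec. 3.1 turns permissibility into a count of lookups. Sec. 3.2 constructs the regularizers, and Sec. 3.3 proves that their rate is optimal for a uniform reference.

### 3.1 The implicit reward and its lookup cost

The inner term of $\Omega$ is $I(\pi)=\langle\pi,\nabla\Omega(\pi)\rangle-\Omega(\pi)$, and its implicit reward is the score
$$S^\Omega_a(\pi)=[\nabla\Omega(\pi)]_a-I(\pi).\tag{2}$$
Summed along a response, this agrees with Eq. 8 of Anonymous (2027) up to a term that depends only on the prompt. For an $f$-divergence,
$$S^f_a(\pi)=f'(u_a)-\sum_bp_bh(u_b),\qquad h(u)=uf'(u)-f(u).$$

**Lemma 1 (Exact recovery).** *Suppose every state carries a regular regularizer. For any real-valued return $r$, the optimal policy $\hat\pi$ is the unique policy that fits $r$ under $S^\Omega$, and*
$$\mathcal J_\Omega(\hat\pi)-\mathcal J_\Omega(\pi)\ge m\,\mathrm{KL}(\pi\|\hat\pi)\quad\text{for every }\pi.$$
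*For $\Omega=D_f$ the left side is also at most $M\,\mathrm{KL}(\pi\|\pi^*)$. If $r$ takes values in $[0,B]$, the ratios of $\pi^*$ satisfy $|\log u^*_a|\le B/m$.*

Proofs for this section are in Appendix B.

The score $S^\Omega$ does not depend on how $\Omega$ is extended off the simplex, but the two terms of Eq. 2 do. A degree-one homogeneous extension always has $I=0$, and it moves the vocabulary sum into the gradient. We therefore charge for the whole score.

**Definition 1 ($d$-permissibility).** A score is *$d$-local* if each $S_a(\pi)$ is computed by a deterministic procedure that reads $\pi_a$ and at most $d$ other coordinates of $\pi$. The procedure knows $p$ and may choose its lookups adaptively. A regularizer is *$d$-permissible* if $S^\Omega$ is $d$-local.

The conjecture of Anonymous (2027) is that no strictly convex non-separable divergence, positive away from the reference, has a constant inner term. Homogeneous terms of the kind used for local scoring rules (Dawid et al., 2012) already refute it, even when lookups are charged.

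**Proposition 1.** *For $n\ge4$, the regularizer $\mathrm{KL}(\pi\|p)+(u_1-u_2)^2/(u_1+u_2)$ is strictly convex, vanishes only at $p$, has inner term $1$, and is $1$-permissible. It has no separable representation on the simplex.*

The substantive question is how closely such regularizers can imitate a given $D_f$.

### 3.2 Sparsified regularizers approximate an $f$-divergence

A *cover* is a joint law of a token $A\sim p$ and a finite-valued block label $J$. Block $j$ consists of the tokens that occur with label $j$. The *degree* of the cover is the largest number of other tokens that share a block with one token. Define
$$(Tx)_j=\mathbb E[x_A\mid J=j],\qquad(T^*y)_a=\mathbb E[y_J\mid A=a].$$
The *contraction* of the cover is the least $\lambda$ such that $\mathbb E[(Tx)_J^2]\le\lambda\|x\|^2$ for all $x$ with mean zero under $p$.

With $\bar u=Tu$, the *sparsified regularizer* is
$$\Omega_{\rm sp}(\pi)=\underbrace{\mathbb E\big[\bar u_J\,f(u_A/\bar u_J)\big]}_{f\text{-divergence inside blocks}}+\underbrace{\kappa\,\mathbb E\big[\bar u_J\log\bar u_J\big]}_{\text{reverse KL across blocks}}.\tag{3}$$
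A single block gives $D_f$, and singleton blocks give $\kappa\,\mathrm{KL}$. The weight $\kappa=f''(1)$ makes $\Omega_{\rm sp}$ agree with $D_f$ to second order at the reference for every cover.

**Lemma 2 (One state).** *For a cover of degree $d$ and contraction $\lambda$, the regularizer $\Omega_{\rm sp}$ is regular and $d$-permissible, and its inner term equals $\kappa$. If $|\log u_a|\le B_0/m$ for all $a$ and $\delta=\max_a|u_a-1|$, then the error $e=S^{\Omega_{\rm sp}}(\pi)-S^f(\pi)$ satisfies*
$$|\mathbb E_\pi e|=|\Omega_{\rm sp}(\pi)-D_f(\pi)|\le C\lambda\delta\,D_f(\pi),\qquad\mathbb E_\pi e^2\le C\lambda^2\delta^2D_f(\pi),\qquad\|e\|_\infty\le C.$$

Both moments are proportional to the regularization paid at the state. The expected total paid along a response is controlled by the range of returns, so the horizon drops out.

**Theorem 1 (Policy recovery).** *Assume Eq. 1, and let every state carry the regularizer of Eq. 3 for a cover with contraction at most $\lambda$. For every $n$, every $H$, and every return in $[0,B]$,*
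$$\mathrm{KL}(\hat\pi\|\pi^*)\le C\lambda^2B^4.$$

**Corollary 1 (Flat and power-law references).** *Under the same assumptions on $f$ and $r$, there are $d$-permissible regularizers, depending only on $f$, $d$, and $\pi_{\rm ref}$, with the following guarantees.*

(i) *If $\max_ap_a\le L\min_ap_a$ at every state, then $\mathrm{KL}(\hat\pi\|\pi^*)\le CL^2B^4/(d+1)$.*

(ii) *Let $\nu>1$ and $d\ge2$. If at every state the tokens can be numbered so that $\max_ii^\nu p_i\le L\min_ii^\nu p_i$, then $\mathrm{KL}(\hat\pi\|\pi^*)\le CL2^\nu B^4\lfloor d/2\rfloor^{1-\nu}$.*

Part (i) uses a Ramanujan graph, and part (ii) uses a tree. In both cases the lookups are fixed before training.

**Remark 1.** Anonymous (2027) singles out the Rényi divergence as an open case. For order $\alpha\in(0,1)$, use it inside the blocks of Eq. 3, with $\kappa=\alpha$. The result is convex and $d$-permissible, has a constant inner term, and satisfies the bounds of Lemma 2 relative to the Rényi divergence without the factors of $\delta$ (Appendix B.3). We do not claim Theorem 1 for it.

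### 3.3 The rate is optimal for a uniform reference

**Theorem 2 (Lower bound).** *Assume Eq. 1 and $f''(1)+f'''(1)\ne0$. Let $H=2$, and let the reference be uniform on $n\ge288(d+1)$ tokens. For every assignment of $d$-local scores to the states, there are a return $r$ with values in $[0,B]$ and a policy $\pi$ that fits $r$ such that*
$$\mathrm{KL}(\pi\|\pi^*)\ge\frac{cB^4}{d+1}.$$

An accurate score must estimate the inner term from $d+1$ coordinates, which suggests the factor $1/(d+1)$. The obstacle is that a score may be very large on the policies that would expose its error, so that no bounded return ever produces them. The proof first fixes some coordinates so that the score stays bounded however the rest are chosen. Either many coordinates get fixed, which itself forces a large error, or enough remain free for an estimation argument.

In the setting of Theorem 2, the best worst-case error of a $d$-local score is therefore
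$$\Theta\!\left(\frac{B^4}{d+1}\right)$$
over all horizons, bounded returns, and fitting policies. A convex regularizer attains it.

**Remark 2.** At $d=0$, the lower bound covers the canonical correction and every other choice of generator, while ordinary DPO with weight $\beta f''(1)$ attains the upper bound. In this setting, the canonical correction can thus improve on DPO's worst-case distance to the $f$-regularized target by at most a constant factor.

## 4 ARBITRARY REFERENCE POLICIES

Theorem 1 needs a cover with small degree and small contraction. A second construction works for every reference by holding a few tokens near their reference probabilities.

Let $4\le d\le n-2$; for larger $d$, $D_f$ is itself $d$-permissible. Choose a set $Z=\{z_1,\dots,z_k\}$ of $k=\lceil n/(d-2)\rceil\le4n/d$ *anchors*. Assign every other token $a$ to an anchor $z(a)$, with at most $d-3$ tokens per anchor. With $f_0=f-mf_{\rm KL}$, define
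$$\Omega_{\rm anc}=m\,\mathrm{KL}(\pi\|p)+\sum_{a\notin Z}p_a\,u_{z(a)}f_0\Big(\frac{u_a}{u_{z(a)}}\Big)+\Lambda\Big[(u_{z_1}-1)^2+\sum_{i<k}\frac{(u_{z_i}-u_{z_{i+1}})^2}{u_{z_{i+1}}}\Big],\tag{4}$$
extended to the boundary by lower semicontinuity.

**Theorem 3 (Every reference).** *Assume Eq. 1. The regularizer $\Omega_{\rm anc}$ is regular and $d$-permissible. For sufficiently large $\Lambda$, chosen independently of $r$, the following hold for every return in $[0,B]$.*

(i) *Let the anchors be the $k$ least likely tokens at each state, and let $\mu\le4/d$ be the largest value of their total reference probability. Then $\mathrm{KL}(\hat\pi\|\pi^*)\le CHB^2\mu$.*

(ii) *Let the anchor sets be drawn once, uniformly and independently across states and independently of $r$. Then $\mathbb E\,\mathrm{KL}(\hat\pi\|\pi^*)\le CB^2/d$.*

The proof is in Appendix C. The required $\Lambda$ may depend on $H$ and $\pi_{\rm ref}$, and a large $\Lambda$ makes the loss ill-conditioned. Eq. 3 has no such parameter.

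**Remark 3.** Theorem 2 needs the lookup budget to hold for every token. Take the least likely token as the only anchor. It reads all probabilities and every other token reads one, so the average under $p$ is at most two. The proof of part (i) still gives error $CHB^2/n$.

## 5 CONCLUSION

Reverse KL ceases to be the only regularizer with an exact implicit reward once a few more probabilities may be read. Under Eq. 1 and bounded returns, sparsified regularizers approximate the optimal policy of an $f$-divergence at every response length, for flat references and for power laws with exponent above one. In the setting of Theorem 2, their error is optimal among all deterministic local scores.

Two questions remain. First, we do not know whether a deterministic construction removes the factor $H$ in Theorem 3(i) for every reference, for example for Zipf's law with exponent one. Second, our results describe population minimizers over unrestricted policies, and Theorem 2 does not cover estimators that draw fresh random tokens. How the two approaches compare with finite data and neural policies is open.

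## REFERENCES

Anonymous. Variance-reduced off-policy preference optimization via regularizer correction. Under review at ICLR, 2027.

J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

J. Beck. An algorithmic approach to the Lovász local lemma. I. *Random Structures & Algorithms*, 2(4), 1991.

J. M. Bernardo. Expected information as expected utility. *Annals of Statistics*, 7(3), 1979.

A. P. Dawid, S. Lauritzen, and M. Parry. Proper local scoring rules on discrete sample spaces. *Annals of Statistics*, 40(1), 2012.

A. Huang, W. Zhan, T. Xie, J. D. Lee, W. Sun, A. Krishnamurthy, and D. J. Foster. Correcting the mythos of KL-regularization: Direct alignment without overoptimization via $\chi^2$-preference optimization. arXiv:2407.13399, 2024.

T. Kanamori and T. Takenouchi. Graph-based composite local Bregman divergences on discrete sample spaces. *Neural Networks*, 95, 2017.

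R. Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*, 4(3), 1959.

A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *SIAM Journal on Computing*, 47(6), 2018.

J. McCarthy. Measures of the value of information. *Proceedings of the National Academy of Sciences*, 42(9), 1956.

T. Nguyen, T.-P. Nguyen, L. Ngo Van, D. M. H. Nguyen, K. Doan, and T. Le. TokenRatio: Principled token-level preference optimization via ratio matching. arXiv:2605.12288, 2026.

R. Rafailov, A. Sharma, E. Mitchell, S. Ermon, C. D. Manning, and C. Finn. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.

C. Wang, Y. Jiang, C. Yang, H. Liu, and Y. Chen. Beyond reverse KL: Generalizing direct preference optimization with diverse divergence constraints. *ICLR*, 2024.

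L. Zhang and J. Ba. EMA policy gradient: Taming reinforcement learning for LLMs with EMA anchor and top-$k$ KL. arXiv:2602.04417, 2026.

W. Zhou et al. DPO unchained: Your training algorithm is secretly disentangled in human choice theory (and its loss' convexity is dispensable). arXiv:2507.07855, 2025.

## A RELATED WORK

**Preference optimization beyond reverse KL.** Wang et al. (2024) treat $f$-divergences in the bandit setting. Huang et al. (2024) add a KL term to $\chi^2$ to keep the optimum interior, a device we also use. The closest work is Anonymous (2027), from which we take the multi-step problem, the inner term, and the notion of permissibility. Nguyen et al. (2026) handle state-only corrections with learned or sampled estimates, and Zhang & Ba (2026) estimate token-level KL from the top tokens and a sampled tail. These methods estimate a quantity attached to a fixed regularizer, whereas we alter the regularizer so that no estimate is needed.

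**Local scoring rules.** Eq. 2 is the classical proper scoring rule of a convex function, and its homogeneous form goes back to McCarthy (1956). Bernardo (1979) shows that locality singles out the logarithmic score. Zhou et al. (2025) develop the connection between proper losses and DPO. Dawid et al. (2012) characterize scores that are local on a graph through homogeneous functions on cliques, and Kanamori & Takenouchi (2017) study the resulting divergences. Proposition 1 and the locality of Eq. 3 are direct applications of that idea. To our knowledge, the vocabulary-free approximation of a prescribed divergence, the policy bounds, and the matching lower bound are new.

**Techniques.** Replacing all-to-all interactions by an expander is the idea behind spectral sparsification of quadratic forms (Batson et al., 2012). The moment bound in Appendix B.4 is the argument of Khas'minskii (1959). Fixing the variables of a constraint about to be violated, as in Appendix B.6, is reminiscent of Beck (1991).

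## B PROOFS FOR SEC. 3

Set $R=\max\{2,e^{B_0/m}\}$. We use the chain rule for KL and the Donsker–Varadhan inequality $\mathbb E_\pi X\le\mathrm{KL}(\pi\|\pi')+\log\mathbb E_{\pi'}e^X$.

### B.1 PROOF OF LEMMA 1 (EXACT RECOVERY)

**Step 1: A fitting policy is optimal.** At one state, $\Omega(\pi')-\mathbb E_{\pi'}S^\Omega(\pi)$ is the Bregman divergence of $\Omega$ between $\pi'$ and $\pi$. It is at least $m\,\mathrm{KL}(\pi'\|\pi)$, because $\Omega-m\,\mathrm{KL}$ is convex. For $D_f$ it is also at most $M\,\mathrm{KL}(\pi'\|\pi)$. Taking $\pi=p$ gives
$$\Omega\ge m\,\mathrm{KL}(\cdot\|p),\qquad m\,\mathrm{KL}(\cdot\|p)\le D_f\le M\,\mathrm{KL}(\cdot\|p).\tag{5}$$

If a policy $\pi$ fits $r$, substituting for $r$ shows that $\mathcal J_\Omega(\pi)-\mathcal J_\Omega(\pi')$ is the expected sum of these Bregman divergences under $\pi'$. The chain rule gives both inequalities of the lemma, and uniqueness follows.

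**Step 2: A fitting policy exists.** Put $V=r$ on complete responses and $V(s)=\max_\pi\{\sum_a\pi_aV(sa)-\Omega(\pi)\}$. The maximizer is interior. Indeed, moving a fraction $t$ from a boundary point toward $p$ lowers $m\,\mathrm{KL}$ by order $t\log(1/t)$, while it raises the convex remainder and changes the linear term by at most $O(t)$.

Stationarity makes $V(sa)-S_a^\Omega$ independent of $a$, and averaging under the maximizer gives
$$V(sa)-V(s)=S^\Omega_a(\hat\pi(\cdot|s)).\tag{6}$$
This telescopes along a response, so $\hat\pi$ fits $r$.

**Step 3: The ratios of the target.** If $r\in[0,B]$, then $V\in[0,B]$. For $u_a^*\ge u_b^*$, Eq. 1 and Eq. 6 give $m\log(u^*_a/u^*_b)\le f'(u^*_a)-f'(u^*_b)\le B$. The ratios have mean one, so $|\log u_a^*|\le B/m$. □

### B.2 PROOF OF PROPOSITION 1

The added term is nonnegative, convex, homogeneous of degree one, and zero at $p$. By Euler's identity it contributes nothing to the inner term, and KL contributes $1$. Its gradient is supported on tokens 1 and 2 and depends only on their probabilities, so one lookup suffices.

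A separable function has zero mixed second difference along the transfer of mass from token 3 to token 1 and the transfer from token 4 to token 2. For our regularizer, the corresponding mixed derivative at $p$ is $-1/(p_1p_2)\ne0$. □

### B.3 PROOF OF LEMMA 2 (ONE STATE)

**Step 1: Structure.** We have $\mathbb E[\bar uf_{\rm KL}(u/\bar u)]+\mathbb E[\bar u\log\bar u]=\mathrm{KL}(\pi\|p)$. Hence
$$\Omega_{\rm sp}-m\,\mathrm{KL}=\mathbb E[\bar uf_0(u/\bar u)]+(\kappa-m)\,\mathbb E[\bar u\log\bar u],\qquad f_0=f-mf_{\rm KL}.$$
The function $f_0$ is convex and nonnegative, and so is its perspective. Also $\bar u$ is linear in $\pi$ and $\kappa\ge m$. Thus $\Omega_{\rm sp}$ is regular. The first term of Eq. 3 is homogeneous of degree one, and the second has inner term $\kappa\,\mathbb E\bar u=\kappa$.

Let $g=f-\kappa f_{\rm KL}$ and $h_g(v)=vg'(v)-g(v)$. Then $\Omega_{\rm sp}=\kappa\,\mathrm{KL}+\mathbb E[\bar ug(u/\bar u)]$. With $\eta_j=\mathbb E[h_g(u_A/\bar u_j)\mid J=j]$, differentiation gives
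$$S^{\Omega_{\rm sp}}_a=\kappa\log u_a+\mathbb E\big[g'(u_a/\bar u_J)-\eta_J\mid A=a\big],\qquad S^f_a=\kappa\log u_a+g'(u_a)-\mathbb E\,h_g(u).\tag{7}$$
The first expression reads only tokens that share a block with $a$. Under the ratio assumption, all arguments of $g'$ and $h_g$ lie in $[R^{-2},R^2]$, so $\|e\|_\infty\le C$.

**Step 2: Two mixing inequalities.** The operators $T$ and $T^*$ are adjoint, preserve means and positivity, and do not increase the sup norm. On mean-zero functions both have norm $\sqrt\lambda$. For mean-zero $x$ and $z$, it follows that
$$\|T^*Tx\|\le\lambda\|x\|,\qquad\big\|T^*|Tx\cdot Tz|\big\|\le2\lambda\|x\|\,\|z\|_\infty.\tag{8}$$
For the second inequality, let $w=|Tx\cdot Tz|$. Its mean is at most $\lambda\|x\|\|z\|$ by Cauchy–Schwarz. Its centered part has norm at most $\sqrt\lambda\|x\|\|z\|_\infty$, and $T^*$ contracts that part by another $\sqrt\lambda$.

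**Step 3: The second moment.** Put $x=u-1$ and $y=Tx=\bar u-1$. Since $g(1)=g'(1)=g''(1)=0$, we have pointwise
$$|g''(u)|+|h_g'(u)|\le C|x|,\qquad|h_g(u)|\le Cx^2.$$
Both $g'$ and $h_g$ are $C^2$. Expanding Eq. 7 to first order in $y$ gives
$$e=-u\,g''(u)\,T^*y\;-\;T^*T\big(h_g(u)-\mathbb Eh_g(u)\big)\;+\;T^*\big[y\cdot T(u\,h_g'(u))\big]\;+\;\rho,\qquad|\rho|\le C\,T^*(y^2).$$

By Eq. 8, each term has norm at most $C\lambda\delta\|x\|$. For the third term, first split $u\,h_g'(u)$ into its mean and its centered part, both bounded by $C\delta$. Finally, $\mathbb E_\pi e^2\le R\|e\|^2$ and $\|x\|^2\le(2R/m)D_f$, which gives the stated bound.

**Step 4: The mean.** Eq. 2 implies $\mathbb E_\pi S^\Omega(\pi)=\Omega(\pi)$, so $\mathbb E_\pi e=\mathbb E[\bar ug(u/\bar u)-g(u)]$. The map $v\mapsto vg(u/v)$ has derivative $-h_g(u)$ at $v=1$. Its second derivative $u^2g''(u/v)/v^3$ is at most $C\delta$ in absolute value for $v$ between $1$ and $\bar u$. Since $y$ has mean zero,
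$$|\mathbb E_\pi e|\le\big|\mathbb E\big[T(h_g(u)-\mathbb Eh_g(u))\cdot Tx\big]\big|+C\delta\,\mathbb Ey^2\le C\lambda\delta\|x\|^2\le C\lambda\delta D_f.\qquad\square$$

**The Rényi case.** Let $\mathbf v(u)=(u,u^\alpha)$ and
$$G(v_1,v_2)=\frac{v_1}{\alpha-1}\log\frac{v_2}{v_1^\alpha}+\alpha v_1\log v_1.$$
The regularizer of Remark 1 is $\mathbb E\,G(T\mathbf v)$, and the Rényi divergence is $G(\mathbb E\mathbf v)$. The first part of the regularizer is a sum of perspectives of Rényi divergences, which are convex for $\alpha<1$. That part is therefore convex and homogeneous, and the inner term is $\alpha$. The score $\mathbf v'(u_a)\cdot[T^*\nabla G(T\mathbf v)]_a-\alpha$ is $d$-local and is bounded on the ratio range.

Expand $G$ and $\nabla G$ around $\mathbb E\mathbf v$. In the value, the linear term has mean zero and the remainder is $O(\lambda\|x\|^2)$. In the score, Eq. 8 bounds the linear term and the remainder by $O(\lambda\|x\|)$ in norm. On the ratio range, the Rényi divergence is at least $(1-\mathbb Eu^\alpha)/(1-\alpha)\ge c\|x\|^2$. This proves Remark 1, with constants that depend on $\alpha$ and $R$.

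### B.4 PROOF OF THEOREM 1 (POLICY RECOVERY)

Write $\mathbb E^*$ for expectation under $\pi^*$. Let $D_t=D_f(\pi^*(\cdot|s_t))$, $\mathcal D=\sum_tD_t$, and $b=B^2/(2m)$.

**Step 1: The total regularization has exponential moments.** Start at any state, and let $\bar D$ be the expected sum of the $D_t$ from that state onward. Optimality against the reference, Pinsker's inequality, and Eq. 5 give
$$\bar D\le\mathbb E^*r-\mathbb E_{\pi_{\rm ref}}r\le B\sqrt{\bar D/(2m)},$$
so $\bar D\le b$. Now $\mathcal D^k\le k!\sum_{t_1\le\dots\le t_k}D_{t_1}\cdots D_{t_k}$. Summing over the last index conditionally on the preceding one, and repeating, yields
$$\mathbb E^*\mathcal D^k\le k!\,b^k,\qquad\mathbb E^*e^{z\mathcal D}\le\frac1{1-zb}\quad(0\le z<1/b).\tag{9}$$

**Step 2: A crude bound.** For any regular regularizers, Eq. 5 gives $m\,\mathrm{KL}(\hat\pi\|\pi_{\rm ref})\le\mathbb E_{\hat\pi}\sum_t\Omega\le B$. By Lemma 1,
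$$m\,\mathrm{KL}(\hat\pi\|\pi^*)\le\mathcal J_f(\pi^*)-\mathcal J_f(\hat\pi)\le B+MB/m\le C.\tag{10}$$
We may therefore assume that $\lambda B^2$ is below a small constant, since otherwise Eq. 10 proves the theorem.

**Step 3: Reduction to a perturbed return.** Let $e_t$ be the error of Lemma 2 for the distribution $\pi^*(\cdot|s_t)$ at the token $a_t$, and let $\mathcal E=\sum_te_t$. The target fits $r$ under $S^f$, so it fits $r+\mathcal E$ under $S^{\Omega_{\rm sp}}$. Apply Lemma 1 to the return $r+\mathcal E$, and use the optimality of $\hat\pi$ for $r$. This gives
$$m\,\mathrm{KL}(\hat\pi\|\pi^*)\le\mathbb E^*\mathcal E-\mathbb E_{\hat\pi}\mathcal E.$$
With $X=-\frac2m(\mathcal E-\mathbb E^*\mathcal E)$, this reads $2\,\mathrm{KL}(\hat\pi\|\pi^*)\le\mathbb E_{\hat\pi}X$. By Donsker–Varadhan,
$$\mathrm{KL}(\hat\pi\|\pi^*)\le\log\mathbb E^*e^X.$$

**Step 4: The moment generating function.** Write $X=\mathcal M+\mathcal N-\mathbb E^*\mathcal N$, where $\mathcal N=-\frac2m\sum_t\mathbb E^*[e_t|s_t]$ and $\mathcal M$ is a sum of martingale differences. Lemma 1 gives $\delta\le CB$ at every state. By Lemma 2, $|\mathcal N|\le C\lambda B\mathcal D$, and the differences are bounded by $C$ with conditional variance at most $C\lambda^2B^2D_t$.

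On a bounded range we have $e^{4v}\le1+4v+Cv^2$. Hence $\mathbb E^*\exp(4\mathcal M-C\lambda^2B^2\mathcal D)\le1$. Cauchy–Schwarz and Eq. 9 give
$$\log\mathbb E^*e^{2\mathcal M}\le\tfrac12\log\mathbb E^*e^{C\lambda^2B^2\mathcal D}\le C\lambda^2B^4.$$
Using $\log v\le v-1$ and Eq. 9 again,
$$\log\mathbb E^*e^{2(\mathcal N-\mathbb E^*\mathcal N)}\le\mathbb E^*[e^{2\mathcal N}-1-2\mathcal N]\le\sum_{k\ge2}(C\lambda Bb)^k\le C\lambda^2B^6.$$
One more application of Cauchy–Schwarz, with $B\le B_0$, gives $\log\mathbb E^*e^X\le C\lambda^2B^4$. □

### B.5 PROOF OF COROLLARY 1 (COVERS)

By Lemma 2 and Theorem 1, it suffices to construct covers. The singleton cover $J=A$ has degree $0$ and $\lambda\le1$.

**Part (i).** For $d<6$, use the singleton cover. Otherwise let $k\ge3$ be the largest integer with $k(k-1)\le d$.

Marcus et al. (2018) prove that, for every $n$ and every $k\ge3$, there is a $k$-regular bipartite multigraph with $n$ vertices per side whose nontrivial adjacency eigenvalues are at most $2\sqrt{k-1}$ in absolute value. Identify one side with the tokens, and let $J$ be the other endpoint of a uniformly random edge at $A$. The cover has degree at most $k(k-1)$.

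Let $T_0$ be the unweighted averaging operator of the graph, let $\mathbb E_0$ be the uniform average, and let $w=np$. Then $Tx=T_0(wx)/T_0w$, and $J$ has density $T_0w$. If $x$ has mean zero under $p$, then $\mathbb E_0[wx]=0$, so
$$\mathbb E(Tx)^2=\mathbb E_0\frac{(T_0(wx))^2}{T_0w}\le\frac{4}{k\min w}\,\mathbb E_0[w^2x^2]\le\frac{4L}k\|x\|^2.$$
Since $d+1\le k(k+1)\le\frac43k^2$, we obtain $\lambda^2\le22L^2/(d+1)$.

**Part (ii).** Let $k=\lfloor d/2\rfloor$ and $\epsilon^2=L2^\nu k^{1-\nu}$. We find a cover with $\lambda\le6\epsilon$. If $\epsilon>1/6$, use the singleton cover.

Otherwise call $\lceil a/k\rceil$ the parent of token $a$. Let $J$ be the parent of $A$ with probability $1-\epsilon$, and $A$ itself with probability $\epsilon$. A token shares blocks only with its parent, siblings, and children, so the degree is at most $2k$. For $j\ge2$, the set $\mathrm{ch}(j)$ of children has at most $k$ members, all above $(j-1)k\ge jk/2$. Therefore $p(\mathrm{ch}(j))\le\epsilon^2p_j$.

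Let $x$ have mean zero. Block $j$ contributes
$$\frac{\big((1-\epsilon)\sum_{a\in\mathrm{ch}(j)}p_ax_a+\epsilon p_jx_j\big)^2}{\Pr(J=j)}$$
to $\mathbb E(Tx)^2$. For $j\ge2$ the denominator is at least $\epsilon p_j$, so Cauchy–Schwarz bounds the contribution by $2\epsilon\sum_{\mathrm{ch}(j)}p_ax_a^2+2\epsilon p_jx_j^2$. These terms sum to at most $4\epsilon\|x\|^2$.

For $j=1$, note that the tokens above $k$ have total probability at most $\epsilon^2$. Hence $|\sum_{a\le k}p_ax_a|=|\sum_{a>k}p_ax_a|\le\epsilon\|x\|$, and the denominator is at least $(1-\epsilon)(1-\epsilon^2)\ge\frac45$. This block contributes at most $5\epsilon^2\|x\|^2$, so $\lambda\le5\epsilon$. □

### B.6 PROOF OF THEOREM 2 (LOWER BOUND)

Steps 1 to 4 treat one state with a $d$-local score $S$. They produce a distribution $\pi$ with ratios in $[\frac12,\frac32]$ such that
$$\|S(\pi)\|_\infty\le B/2,\qquad\|S(\pi)-S^f(\pi)\|^2\ge cB^4/(d+1).\tag{11}$$

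**Step 1: A cube of distributions.** Form $N=\lfloor n/2\rfloor\ge n/3$ disjoint pairs of tokens. For $x\in[0,\delta]^N$, let $\pi_x$ have ratios $1+x_i$ and $1-x_i$ on pair $i$, and ratio $1$ on any leftover token.

We have $f'(1)=h(1)=0$ and $h''(1)=f''(1)+f'''(1)\ne0$. We can therefore take $\delta=c_0B$, with $c_0$ small enough that
$$\delta\le\tfrac12,\qquad\|S^f(\pi_x)\|_\infty\le B/4\ \text{ for all }x,\qquad|\omega|\ge cB^2,$$
where $\omega=h(1+\delta)+h(1-\delta)$.

**Step 2: A subcube on which the score is bounded.** Consider a set $W$ of pairs, fixed values $x_W\in[0,\delta]^W$, a set $U$ of tokens, and a radius $t\in[0,\delta]$. Let $\mathcal C(t)$ consist of the points that agree with $x_W$ and have all other coordinates in $[0,t]$. Call these data *valid* if:

- $|S_a(\pi_x)|\le B/2$ for every token $a$ and every $x\in\mathcal C(t)$;
- $|S_a(\pi_x)|=B/2$ for every $a\in U$ and every $x\in\mathcal C(\delta)$;
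- $|W|\le(d+1)|U|$.

Empty sets with $t=0$ are valid, because $S(p)=0$. Choose valid data with $|U|$ as large as possible. Keeping $W,x_W,U$, take the largest valid $t$, which exists by continuity.

Suppose that $t<\delta$. Then some $a\notin U$ has $|S_a(\pi_x)|=B/2$ at some $x\in\mathcal C(t)$, since otherwise compactness would let us increase $t$. At this $x$, the procedure for $S_a$ reads tokens from at most $d+1$ pairs. Add these pairs to $W$ with their values in $x$, and add $a$ to $U$. The procedure now runs identically on every point that agrees with the fixed values, and $\mathcal C(t)$ has only shrunk. The new data are valid, which contradicts the choice of $U$. Hence $t=\delta$.

Let $\epsilon=\max_{x\in\mathcal C(\delta)}\|S(\pi_x)-S^f(\pi_x)\|$. To prove Eq. 11, it remains to show that $\epsilon^2\ge cB^4/(d+1)$.

**Step 3: Many pairs are fixed.** If $|W|\ge N/2$, then $|U|\ge n/(6(d+1))$. Every token in $U$ has error at least $B/4$. Thus $\epsilon^2\ge B^2/(96(d+1))$, which suffices because $B\le B_0$.

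**Step 4: Many pairs are free.** Otherwise more than $n/6$ pairs lie outside $W$. On these pairs set $x_i=\delta\xi_i$, with independent $\xi_i\sim\mathrm{Bernoulli}(\theta)$. Write
$$S_a-S^f_a=Y_a+I,\qquad Y_a=S_a-f'(u_a),\qquad I=\text{const}+\frac\omega n\sum_i\xi_i.$$
The standard deviation of $I$ is at most $|\omega|/\sqrt{8n}$. By the triangle and Jensen inequalities,
$$\frac1n\sum_a\mathrm{sd}_\theta(Y_a)\le\epsilon+\frac{|\omega|}{\sqrt{8n}}.$$

The value $Y_a$ is computed by reading at most $d+1$ of the bits. Pad the procedure so that it reads exactly $d+1$ distinct bits. Even when they are chosen adaptively, the answers are independent Bernoulli$(\theta)$ variables, and $Y_a$ is a function of them. The Cramér–Rao inequality gives
$$\Big|\frac{\partial}{\partial\theta}\mathbb E_\theta Y_a\Big|\le\mathrm{sd}_\theta(Y_a)\sqrt{\frac{d+1}{\theta(1-\theta)}}.$$

Between $\theta=0$ and $\theta=1$, the value of $I$ changes by at least $|\omega|/6$. At both endpoints, $|\frac1n\sum_aY_a+I|\le\epsilon$. Since $\int_0^1(\theta(1-\theta))^{-1/2}\,\mathrm d\theta<4$, we obtain
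$$\frac{|\omega|}6\le2\epsilon+4\sqrt{d+1}\Big(\epsilon+\frac{|\omega|}{\sqrt{8n}}\Big)\le6\sqrt{d+1}\,\epsilon+\frac{|\omega|}{12},$$
where the last step uses $n\ge288(d+1)$. So $\epsilon\ge|\omega|/(72\sqrt{d+1})$, and Eq. 11 follows.

**Step 5: From one state to a policy.** Fix a set $\mathcal A_1$ of $\lfloor n/2\rfloor$ first tokens. Let $\pi$ be uniform at the root and after every token outside $\mathcal A_1$. After $a\in\mathcal A_1$, use the distribution given by Eq. 11 for that state. Write $\pi^{(a)}$ and $S^{(a)}$ for the distribution and score after token $a$, and define
$$r(a,a')=B/2+S^{(a)}_{a'}(\pi^{(a)})\in[0,B].$$
The root score is zero, so $\pi$ fits $r$.

Let $V$ be the value function of the target, and put $v_a=V(a)-B/2$. Then $v_a=0$ outside $\mathcal A_1$, so Cauchy–Schwarz gives $\|v\|^2\le2\,\mathrm{Var}_p(v)$.

All ratios of $\pi$ and $\pi^*$ lie in $[1/R,R]$. On this range $f'$ and $h$ are Lipschitz, and the KL divergence between two distributions is at least $\|u-u^*\|^2/(2R)$. At the root, Eq. 6 shows that $v_a-f'(u_a^*)$ is constant. Therefore
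$$\|v\|^2\le C\,\mathrm{KL}(p\,\|\,\pi^*(\cdot|s_1)).$$
After token $a$, Eq. 6 gives $S^{(a)}(\pi^{(a)})=v_a+S^f(\pi^*(\cdot|a))$. Therefore
$$\|S^{(a)}(\pi^{(a)})-S^f(\pi^{(a)})\|^2\le2v_a^2+C\,\mathrm{KL}(\pi^{(a)}\|\pi^*(\cdot|a)).$$
Average over $a$. By Eq. 11 the left side averages to at least $cB^4/(d+1)$. By the chain rule the right side averages to at most $C\,\mathrm{KL}(\pi\|\pi^*)$. □

## C PROOF FOR SEC. 4

**Step 1: Regularity and lookups.** Every term of Eq. 4 after the first is convex, nonnegative, and zero at $p$, so $\Omega_{\rm anc}$ is regular. These terms are homogeneous of degree one, except for $\Lambda(u_{z_1}-1)^2$. The inner term is thus $m+\Lambda(u_{z_1}^2-1)$. A non-anchor token reads its anchor and $z_1$. An anchor reads at most $d-3$ assigned tokens, two neighboring anchors, and $z_1$.

**Step 2: Choice of $\Lambda$.** The bracket in Eq. 4 vanishes exactly when all anchors have ratio one, and there $\Omega_{\rm anc}=D_f$. Hence $(D_f-\Omega_{\rm anc})_+$ decreases pointwise to zero as $\Lambda\to\infty$. It is upper semicontinuous on the compact simplex, so Dini's theorem makes the convergence uniform. Given $\epsilon>0$, choose $\Lambda$ such that $D_f\le\Omega_{\rm anc}+\epsilon/H$ for each of the finitely many states and anchor assignments.

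**Step 3: A comparison policy.** At each state, obtain $\pi'$ from $\pi^*$ by resetting the anchors to their reference probabilities and rescaling the other tokens by a common factor. Then
$$\mathcal J_f(\hat\pi)+\epsilon\ge\mathcal J_{\Omega_{\rm anc}}(\hat\pi)\ge\mathcal J_{\Omega_{\rm anc}}(\pi')=\mathcal J_f(\pi').$$
Lemma 1 gives
$$m\,\mathrm{KL}(\hat\pi\|\pi^*)\le M\,\mathrm{KL}(\pi'\|\pi^*)+\epsilon.\tag{12}$$

At one state let $x=u^*-1$. Bounding KL by $\chi^2$, we have
$$\mathrm{KL}(\pi'(\cdot|s)\|\pi^*(\cdot|s))\le\sum_{a\in Z}\frac{p_ax_a^2}{u_a^*}+\frac{(\sum_{a\in Z}p_ax_a)^2}{\pi^*(Z^c|s)}\le R\Big(\sum_{a\in Z}p_ax_a^2+p(Z)\|x\|^2\Big).\tag{13}$$
The last step uses that $\sum_Zp_ax_a$ is the covariance of $\mathbf 1_Z$ and $x$, so its square is at most $p(Z)p(Z^c)\|x\|^2$.

**Step 4: Part (i).** By Lemma 1, $\|x\|_\infty\le CB$. The right side of Eq. 13 is thus at most $CB^2\mu$. Sum over the $H$ steps and take $\epsilon=B^2\mu$ in Eq. 12.

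**Step 5: Part (ii).** Each token is an anchor with probability at most $4/d$. The right side of Eq. 13 therefore has expectation at most $8R\|x\|^2/d\le CD_f(\pi^*(\cdot|s))/d$. The probability that $\pi'$ reaches $s$ depends only on anchors at earlier states, so it is independent of the anchors at $s$. With $\mathcal D$ and $b$ as in Appendix B.4,
$$\mathbb E\,\mathrm{KL}(\pi'\|\pi^*)\le\frac Cd\,\mathbb E\,\mathbb E_{\pi'}\mathcal D\le\frac{2Cb}d\big(\mathbb E\,\mathrm{KL}(\pi'\|\pi^*)+\log2\big).$$
The second inequality is Donsker–Varadhan combined with Eq. 9 at $z=1/(2b)$.

If $2Cb/d\le\frac12$, rearrange and take $\epsilon=B^2/d$ in Eq. 12. Otherwise $B^2/d$ exceeds a positive constant, and Eq. 10 gives the claim. □
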